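# An Asymptotic 3/4 Minimax Theorem for Controller Placement under Node-targeted Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator places $M$ controllers in a connected network, an attacker deletes $K$ nodes, and a node survives if it can still reach a controller. This paper studies how much the operator can lose by having to move first. A randomized polynomial-time algorithm finds one placement that, against every attack, saves at least a fraction $3/4-O(\sqrt{K/M})$ of the nodes saved by the best placement chosen after that attack. The same fraction therefore relates the max-min and min-max values of the game. The constant $3/4$ is best possible, already on trees. Under the randomized Almost-Exponential Time Hypothesis it is also the best polynomial-time approximation ratio for the operator's problem as $K/M\to0$. For every $K<M$, a deterministic algorithm saves the fraction $(M-K)/(2(M+K))$, which is optimal up to a constant factor.

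**KEYWORDS**
service networks, controller placement, node attacks, minimax theorem, approximation algorithms, crown decomposition

## 1 | INTRODUCTION

In a service network, a node works only while it is connected to a controller. Switches in a software defined network depend on controllers in this way, and so do delivery nodes on storage nodes in a content network. An attack removes some nodes together with their controllers. It also disables every remaining component that is left without a controller.

Tomaszewski, Pióro and Mycek [12] attached two problems to this model. In the operator's problem (CPOP), $M$ controllers are placed first and $K$ nodes are then attacked. In the attacker's problem (NAOP), the order is reversed. Fortz, Mycek, Pióro and Tomaszewski [5] obtained compact formulations of NAOP, using the fact that an operator who has seen the attack simply serves the $M$ largest components. They left CPOP for future work, identifying the absence of structural results on the attacker's response as the obstacle. CPOP has since been proved $\Sigma_2^P$-complete [6], so an exact compact formulation cannot be expected.

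The two problems have different values: 4 and 6 in the example of [5]. This raises the question of how far apart they can be. Equivalently, how much of what is possible in hindsight can be secured in advance? We prove the following for all connected networks.

1. **A minimax theorem.** A randomized polynomial-time algorithm finds a placement that attains a fraction $3/4-O(\sqrt{K/M})$ of the hindsight optimum for all attacks simultaneously. If it may use $N\ge M$ controllers, the fraction becomes $1-M/(4N)-O(\sqrt{K/N})$ (Theorem 6). The leading term is best possible whenever $2N/M$ is an integer (Proposition 8).
2. **All budgets.** For every $K<M$, a deterministic algorithm attains the fraction $(M-K)/(2(M+K))$ without knowing $K$ (Theorem 3). Hence the worst ratio between the values of CPOP and NAOP is $\Theta(1-K/M)$.
3. **A matching hardness result.** Under the randomized Almost-Exponential Time Hypothesis, no polynomial-time algorithm approximates CPOP within a constant above $3/4$, even when $K$ is at most a small power of $M$. Under the same hypothesis, no constant is attainable when $M=K+1$ (Theorem 9).

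Section 2 reviews earlier work, and Section 3 fixes the notation and gives an example. Section 4 describes the network structure on which the placements of Section 5 are built. Section 6 shows the limits of these guarantees, and Section 7 concludes. The three longer proofs are in Appendix A.

## 2 | RELATED WORK

Work on this game has concentrated on exact solutions. Papers [5, 12] develop integer programs. Gutowski, Junosza-Szaniawski, Lauerbach and Wolff [6] show that the decision version of CPOP is $\Sigma_2^P$-complete, and that NAOP and the attacker's best-response problem are NP-complete. They solve the latter on interval graphs and on graphs of bounded treewidth, and they survey the work on mixed strategies. We know of no earlier constant-factor guarantee for CPOP, or for the ratio of the two values.

For a fixed attack, the number of surviving nodes is a monotone submodular function of the placement. General results on such functions do not give our bounds. The max-min problem for a list of them cannot be approximated unless P = NP, and the remedy of Krause et al. [8] exceeds the budget by a logarithmic factor. Constant ratios are known when an adversary deletes a few selected elements and the function stays fixed [10]. Here, however, the attack changes the function.

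Our structural tool is a variant of the balanced crown decomposition of Casel et al. [1]. The splitting lemma in its proof comes from [1], as does the idea of keeping surplus weight at a cut node. We need a prescribed number of parts but a weaker separation property, and this permits a short direct construction. The use of VC dimension for network failures goes back to Kleinberg [7] and Feige and Mahdian [4]. The threshold $B$ used below is the dual variable of formulation $\mathbb F2$ in [5].

## 3 | NOTATION AND PROBLEM DESCRIPTION

### 3.1 | Notation

A network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $V=|\mathcal V|$ nodes. A set of nodes is *connected* if it is non-empty and induces a connected subgraph. The set of nodes outside $Q$ that have a neighbor in $Q$ is denoted by $\Delta(Q)$. We write $x^+=\max\{x,0\}$.

Placements and attacks are sets of nodes. The family $\mathcal S[M]$ consists of the placements with at most $M$ nodes, and $\mathcal A[K]$ of the attacks with at most $K$ nodes. Throughout, $K\ge1$ and $1\le M\le V$. By monotonicity, requiring exactly $M$ and $K$ nodes, as in [5], gives the same optimal values.

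Let $V(s,a)$ be the total size of those components of $\mathcal G-a$ that meet $s$. The *hindsight optimum* for attack $a$ is
$$V_M(a)=\max_{s\in\mathcal S[M]}V(s,a).$$
It equals the total size of the $M$ largest components of $\mathcal G-a$, or of all components if there are fewer than $M$.

### 3.2 | Problem description

**Controller Placement Optimization Problem (CPOP).** Find a placement attaining
$$Y[K,M]=\max_{s\in\mathcal S[M]}\ \min_{a\in\mathcal A[K]}V(s,a).$$

**Node Attack Optimization Problem (NAOP).** Find an attack attaining
$$Z[K,M]=\min_{a\in\mathcal A[K]}V_M(a).$$

We always have $Y[K,M]\le Z[K,M]$, and the value of the game in mixed strategies lies between the two. If $M\le K$, then $Y[K,M]=0$.

We will construct placements $s$ such that
$$V(s,a)\ge\alpha\,V_M(a)\qquad\text{for all }a\in\mathcal A[K].\tag{1}$$
For $s\in\mathcal S[M]$ and $\alpha\ge 0$, property (1) gives $\min_aV(s,a)\ge\alpha Z[K,M]$. Thus $s$ is an $\alpha$-approximate solution of CPOP, and $Y[K,M]\ge\alpha Z[K,M]$.

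### 3.3 | Example

Take two adjacent hubs with $M\ge2$ leaves each, and let $K=1$. If a hub is attacked, an operator acting in hindsight serves the other star with one controller and $M-1$ isolated leaves with the rest. Attacking a leaf does less harm, so $Z[1,M]=2M$.

A placement made in advance has at most $\lfloor M/2\rfloor$ controllers on the leaves of one hub, and the attacker can choose that hub. An even split among the leaves is optimal, so $Y[1,M]=M+1+\lfloor M/2\rfloor$.

The ratio of the two values tends to $3/4$. We will show that no network is asymptotically worse when $K/M\to0$.

## 4 | SKELETON OF A NETWORK

### 4.1 | Zones, roots and pockets

Consider pairwise disjoint connected sets $T_1,\dots,T_m$, called *zones*, with a *root* $r_i\in T_i$ in each. Let $R=\{r_1,\dots,r_m\}$. The components $Q_j$, $j\in\mathcal J$, of $\mathcal G-\bigcup_iT_i$ are called *pockets*. Put $w_j=|Q_j|$ and $w(J)=\sum_{j\in J}w_j$ for $J\subseteq\mathcal J$.

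This structure is an *$m$-skeleton* if, for some integer $\lambda\ge1$:

- **(S1)** $\lambda\le|T_i|\le3\lambda$ for every zone;
- **(S2)** $w_j\le\lambda$ for every pocket;
- **(S3)** $\Delta(Q_j)\subseteq R$ for every pocket.

**Theorem 1** *For every network and every $1\le m\le V$, an $m$-skeleton exists and can be computed deterministically in polynomial time.*

Theorem 1 is proved in Appendix A.1.

### 4.2 | Effects of an attack

Fix an $m$-skeleton. For an attack $a$, define:

- $X(a)=\{j\in\mathcal J:\Delta(Q_j)\subseteq a\}$, which indexes the pockets that are *cut off*;
- $W(a)=w(\mathcal J\setminus X(a))$, the total size of the other pockets;
- $U(a)$, the total size of the zones disjoint from $a$.

For $J\subseteq\mathcal J$, let placement $s(J)$ consist of $R$ and one arbitrary node of each pocket $Q_j$, $j\in J$.

**Lemma 2** *For all $a\in\mathcal A[K]$, $J\subseteq\mathcal J$ and $B\ge0$,*
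$$V(R,a)\ge U(a)\ge(m-K)\lambda,\tag{2a}$$
$$V_M(a)\le V(R,a)+(3K+M)\lambda,\tag{2b}$$
$$V(s(J),a)\ge U(a)+W(a)+w(J\cap X(a))-K\lambda,\tag{2c}$$
$$V_M(a)\le U(a)+W(a)+MB+\sum_{j\in X(a)}(w_j-B)^++3K\lambda.\tag{2d}$$

**Proof:** At least $m-K$ zones are disjoint from $a$, and each is served by its root. This gives (2a).

By (S3), a component of $\mathcal G-a$ that contains no root lies either in one pocket or in the union of the zones. Any $M$ components of the first kind have at most $M\lambda$ nodes. A component of the second kind cannot meet a zone disjoint from $a$, because it would then contain that zone's root. Hence all components of the second kind together have at most $3K\lambda$ nodes. This gives (2b).

Under $s(J)$, all zones disjoint from $a$ survive. A pocket disjoint from $a$ survives if it is not cut off, since it then has an unattacked root as a neighbor. It also survives if it holds a controller. The pockets that meet $a$ have at most $K\lambda$ nodes in total, which gives (2c).

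Finally, take any placement in $\mathcal S[M]$. The zones contain at most $U(a)+3K\lambda$ nodes. A pocket that is cut off contains a surviving node only if it holds a controller. There are at most $M$ such pockets, and each has size $w_j\le B+(w_j-B)^+$. This gives (2d). ∎

By (2a), the terms $K\lambda$ are negligible when $m$ is much larger than $K$. The operator's task then reduces to deciding which pockets to equip.

## 5 | PLACEMENTS FOR CPOP

### 5.1 | Placement at the roots

**Theorem 3** *Let $R$ be the set of roots of an $m$-skeleton. For every $K<m$ and $a\in\mathcal A[K]$,*
$$V(R,a)\ge\frac{m-K}{m+M+2K}\,V_M(a).$$
*In particular, taking $m=M$, a single placement in $\mathcal S[M]$ satisfies (1) with $\alpha=\frac{M-K}{2(M+K)}$ for every $K<M$. It can be computed deterministically in polynomial time.*

**Proof:** By (2a), $\lambda\le V(R,a)/(m-K)$. Substitute this into (2b). ∎

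When $M\le K$, the operator has to conceal a random choice from the attacker.

**Corollary 4** *For all $K$ and $M$, one can sample in polynomial time a placement $s\in\mathcal S[M]$ such that $\mathbb E\,V(s,a)\ge\frac{M}{4(M+2K)}V_M(a)$ for each fixed $a\in\mathcal A[K]$.*

**Proof:** Let $m=M+2K$. If $m\le V$, Theorem 3 gives $V(R,a)\ge V_M(a)/4$. A uniformly random $M$-subset of $R$ serves each node served by $R$ with probability at least $M/m$. If $m>V$, a uniformly random $M$-subset of $\mathcal V$ serves each unattacked node with probability at least $M/m$. ∎

### 5.2 | Probabilities for the pockets

We now allow $N\ge M$ controllers, the main case being $N=M$. Put
$$\rho=1-\frac{M}{4N}\in\left[\tfrac34,1\right).$$
Pockets above a threshold size will be equipped with probability proportional to their size, capped at 1, as in classical survey sampling. The next lemma is the source of the constant $3/4$.

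**Lemma 5** *One can compute in polynomial time numbers $B\ge0$ and $p_j\in[0,1]$, $j\in\mathcal J$, such that:*

1. *$\sum_jp_j\le N$ and $\sum_jp_jw_j\ge NB$;*
2. *the set $I=\{j:0<p_j<1\}$ has at most $5N$ elements, and $w_j\le4B$ for $j\in I$;*
3. *for every $X\subseteq\mathcal J$,*
$$\sum_{j\notin X}w_j+\sum_{j\in X}p_jw_j\ \ge\ \rho\Big(\sum_{j\notin X}w_j+MB+\sum_{j\in X}(w_j-B)^+\Big).\tag{3}$$

**Proof:** If $|\mathcal J|\le N$, take $B=0$ and all $p_j=1$. Otherwise, for $B>0$ define
$$\pi_j(B)=\min\Big\{1,\frac{w_j}{4\rho B}\Big\},\qquad f(B)=\sum_{j:\,w_j\ge B}\pi_j(B).$$
The function $f$ is non-increasing and left-continuous. It equals $|\mathcal J|$ for small $B$ and vanishes for $B>\lambda$. Let $B$ be the largest number with $f(B)\ge N$. Between consecutive points of the form $w_j$ or $w_j/(4\rho)$, the function $f$ is affine in $1/B$, so $B$ can be found in polynomial time.

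Taking the limit of $f$ from the right gives $\sum_{w_j>B}\pi_j(B)\le N$. Set $p_j=\pi_j(B)$ if $w_j>B$, and $p_j=0$ if $w_j<B$. Raise the values $p_j$ with $w_j=B$ one after another from $0$ towards $1/(4\rho)$, stopping when $\sum_jp_j=N$.

Property 1 holds because $p_j>0$ implies $w_j\ge B$. All positive $p_j$ but at most one exceed $1/4$, so $|I|\le4N+1\le 5N$. If $j\in I$, then $w_j=B$ or $\pi_j(B)<1$, so $w_j\le4B$. This proves property 2.

For property 3, write $MB=\sum_j4(1-\rho)p_jB$ and compare the two sides of (3) pocket by pocket. Since $p_j\le w_j/(4\rho B)$, we have
$$4\rho(1-\rho)p_jB\le(1-\rho)w_j.\tag{4}$$
For $j\notin X$ we need $w_j\ge\rho w_j+4\rho(1-\rho)p_jB$, which is (4). For $j\in X$ we need
$$p_jw_j\ge\rho(w_j-B)^++4\rho(1-\rho)p_jB.\tag{5}$$

If $w_j<B$, both sides of (5) vanish. If $w_j=B$, then (5) follows from $4\rho(1-\rho)\le1$. If $w_j>B$, then by (4) the right side of (5) is at most $w_j-\rho B$. This settles the case $p_j=1$. In the remaining case $p_j=w_j/(4\rho B)$, and
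$$p_jw_j-(w_j-\rho B)=\frac{(w_j-2\rho B)^2}{4\rho B}\ge0.\qquad∎$$

### 5.3 | Placement by pocket sampling

**PSA: Pocket Sampling Algorithm**

**Step 0:** Set $m:=\lceil\sqrt{KN}\,\rceil$ and compute an $m$-skeleton.

**Step 1:** Compute the probabilities $p_j$ of Lemma 5.

**Step 2:** Form $J$ by including each $j\in\mathcal J$ independently with probability $p_j$.

**Step 3:** If $|J|\le N-m$, set $J':=J$. Otherwise let $J'$ index the $N-m$ largest pockets in $J$. Return $s(J')$.

(Comment: the attacker may see the returned placement. Randomness is used only to construct it.)

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $K\le N$ and $M\le N\le V$. PSA runs in polynomial time and returns a placement $s\in\mathcal S[N]$. For every $t\ge1$, with probability at least $1-3e^{-t}$,*
$$V(s,a)\ge\Big(1-\frac{M}{4N}-C\sqrt{\frac{K+t}{N}}\Big)V_M(a)\qquad\text{simultaneously for all }a\in\mathcal A[K].$$

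Theorem 6 is proved in Appendix A.2. For $t=2$ the success probability is positive and $K+t\le4K$, which yields the minimax theorem.

**Corollary 7** *Under the assumptions of Theorem 6, $Y[K,N]\ge\big(1-\frac M{4N}-2C\sqrt{K/N}\big)Z[K,M]$. In particular, for every network and $K\le M$,*
$$\Big(\frac34-2C\sqrt{\frac KM}\Big)Z[K,M]\ \le\ Y[K,M]\ \le\ Z[K,M].$$

Thus, as $K/M\to0$, the compact NAOP formulations of [5] determine the value of CPOP within a factor $4/3+o(1)$. The same factor bounds what the operator can gain from mixed strategies.

## 6 | PLACEMENTS - TIGHTNESS AND COMPLEXITY

### 6.1 | Worst-case networks

**Proposition 8**

1. *Let $g\ge2$ be an integer, let $2K$ divide $M$, and let $N=gM/2$. Some network has $Y[K,N]\le\big(1-\frac M{4N}+\frac KN\big)Z[K,M]$.*
2. *For $K<M$, the infimum of $Y[K,M]/Z[K,M]$ over all networks is at most $(M-K+1)/M$.*

**Proof:** For part 1, take a clique of $gK$ hubs with $M/K$ leaves each, so that $V=g(K+M)$. Any attack leaves one component containing the remaining hubs, and at most $M$ isolated leaves. Hence $Z[K,M]\ge V-K-1$.

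Given $N$ controllers, attack the $K$ hubs whose leaves hold the fewest of them. These $M$ leaves hold at most $N/g=M/2$ controllers, so $Y[K,N]\le V-K-M/2$. The ratio is therefore at most
$$1-\frac{M-2}{2g(M+K)}\le1-\frac1{2g}+\frac{3K}{2gM}\le1-\frac M{4N}+\frac KN.$$

For part 2, join a node $z$ to all nodes of $M$ disjoint cliques of size $L$. An attack leaves at most $M$ components, so $Z[K,M]\ge ML-K$. Attacking $z$ and up to $K-1$ controllers leaves at most $M-K+1$ controllers, so $Y[K,M]\le(M-K+1)L$. Now let $L\to\infty$. ∎

Part 2 shows that the fraction $\frac{M-K}{2(M+K)}$ of Theorem 3 is within a factor 8 of the best possible for every $K<M$.

### 6.2 | Hardness of approximation

Proposition 8 leaves open the possibility that an algorithm does better when compared with $Y[K,M]$ instead of the hindsight optimum. The next theorem addresses this. A *split network* is one whose nodes can be partitioned into a clique and an independent set.

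**Theorem 9** *Fix $0<\gamma<1/4$. Suppose that a randomized polynomial-time algorithm performs one of the following tasks with probability at least $2/3$.*

1. *On split networks with $K\le M^\gamma$, it finds $s\in\mathcal S[M]$ with $\min_{a\in\mathcal A[K]}V(s,a)\ge(3/4+\gamma)Y[K,M]$.*
2. *On networks with $M=K+1$, it finds $s\in\mathcal S[M]$ with $\min_{a\in\mathcal A[K]}V(s,a)\ge\gamma Y[K,M]$.*
3. *On split networks with $K\le M^\gamma$, it outputs a number between $\gamma Y[K,M]$ and $Z[K,M]/\gamma$.*

*Then 3SAT with $q$ clauses can be decided with bounded error in time $2^{q^{3/4}\operatorname{polylog}q}$.*

Theorem 9 is proved in Appendix A.3. The Almost-Exponential Time Hypothesis [9, Hypothesis 3 and Lemma 4] excludes time $O(2^{q^{1-\beta}})$ for every constant $\beta>0$. Its randomized (bounded-error) version therefore rules out all three tasks.

Under this hypothesis, $3/4$ is the approximation threshold of CPOP as $K/M\to0$. Part 3 adds a contrast. A placement within a constant factor of the optimum can be found, although the optimal value cannot be estimated within any constant factor. Since $V_M(a)$ is easy to evaluate, NAOP has no constant-factor approximation either. Part 3 also covers the value of the game in mixed strategies, whose hardness is left open in [6].

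## 7 | FINAL REMARKS

When controllers greatly outnumber attacked nodes, moving first costs the operator asymptotically at most a quarter of the hindsight optimum, in every network and for every attack. Two adjacent stars already force this loss. The structural reason is that a small set of roots confines nearly all the harm an attack can do to cutting off whole pockets.

Theorem 6 is asymptotic, and we have not optimized $C$. For budgets as small as those in the experiments of [5], the applicable bounds are Theorem 3 and Corollary 4. Three questions remain open: the exact worst ratio for a fixed value of $K/M$, a deterministic polynomial-time algorithm attaining $3/4-o(1)$, and an analogue for the node-pair measure discussed in [5].

## References

[1] K. Casel, T. Friedrich, D. Issac, A. Niklanovits, and Z. Zeif, *Balanced crown decomposition for connectivity constraints*, European Symposium on Algorithms (ESA), 2021. arXiv:2011.04528.

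[2] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz, and G. Rabanca, *The densest k-subhypergraph problem*, SIAM J. Discr. Math. **32** (2018).

[3] I. Dinur, *The PCP theorem by gap amplification*, J. ACM **54** (2007).

[4] U. Feige and M. Mahdian, *Finding small balanced separators*, ACM Symposium on Theory of Computing (STOC), 2006.

[5] B. Fortz, M. Mycek, M. Pióro, and A. Tomaszewski, *Min-max optimization of node-targeted attacks in service networks*, Networks **83** (2024).

[6] G. Gutowski, K. Junosza-Szaniawski, A. Lauerbach, and A. Wolff, *Modelling network resilience: The complexity of some graph division games*, 2026. arXiv:2605.17572.

[7] J. Kleinberg, *Detecting a network failure*, IEEE Symposium on Foundations of Computer Science (FOCS), 2000.

[8] A. Krause, H.B. McMahan, C. Guestrin, and A. Gupta, *Robust submodular observation selection*, J. Mach. Learn. Res. **9** (2008).

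[9] P. Manurangsi, *Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph*, arXiv:1611.05991, revised version of October 2026.

[10] J.B. Orlin, A.S. Schulz, and R. Udwani, *Robust monotone submodular function maximization*, Math. Program. **172** (2018).

[11] A.L. Selman, *P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP*, Math. Systems Theory **13** (1979).

[12] A. Tomaszewski, M. Pióro, and M. Mycek, *Min-max optimization of attacks on nodes vs. max-min optimization of controller placements in service networks*, International Network Optimization Conference (INOC), 2022.

[13] R. Vershynin, *High-Dimensional Probability*, 1st edition, Cambridge University Press, 2018.

## A | PROOFS OF THEOREM 1, THEOREM 6 AND THEOREM 9

### A.1 | Proof of Theorem 1

We use the splitting lemma from [1] and include a proof for completeness.

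**Lemma 10** *Given a connected set $T$ with $|T|\ge3\lambda+1$, one can find in polynomial time either (i) two disjoint connected subsets of $T$, each with more than $\lambda$ nodes, or (ii) a node $r\in T$ such that every component of $T\setminus\{r\}$ has at most $\lambda$ nodes.*

**Proof:** Let $r$ be a centroid of a spanning tree of $T$, so that each subtree left after deleting $r$ has at most $|T|/2$ nodes. If some subtree has more than $\lambda$ nodes, then it and its complement give (i).

Otherwise, either (ii) holds or some component of $T\setminus\{r\}$ has more than $\lambda$ nodes. Such a component is a union of subtrees. Collect them one by one, keeping the union connected, until its size first exceeds $\lambda$. This union has at most $2\lambda$ nodes. Its complement in $T$ is connected through $r$ and has more than $\lambda$ nodes, which gives (i). ∎

A *packing* is a family of $m$ pairwise disjoint connected sets, again called zones. Let $\lambda$ be the smallest zone size. Zones of size $\lambda$ are *thin* and the others are *thick*. The components of the graph outside the zones are called *free*. The *potential* of the packing is
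$$\sum_i\min\{|T_i|,\lambda+1\}\le V.$$

An *improvement* is a packing whose zones all have at least $\lambda$ nodes and which has fewer zones of size exactly $\lambda$. An improvement has a strictly larger potential, also when its smallest zone size exceeds $\lambda$.

We start from $m$ singletons and work in rounds. Each round produces a skeleton or an improvement, so there are at most $V$ rounds.

At the start of a round, shrink each thick zone to $\lambda+1$ nodes by deleting leaves of a spanning tree. This changes neither $\lambda$ nor the potential. During the round, all zones have between $\lambda$ and $3\lambda$ nodes, and thick zones stay thick.

Some thick zones will be *marked*; at the start of the round none is. A marked zone $T$ has at least $2\lambda+1$ nodes, a root $r$, and a partition of $T\setminus\{r\}$ into *branches*. Each branch is connected, has at most $\lambda$ nodes, and is adjacent to $r$. To *prune* a marked zone is to remove branches from it, one at a time, while it has more than $3\lambda$ nodes. The pruned zone is connected and still has at least $2\lambda+1$ nodes.

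Each step of the round begins with two tests.

- If a free component has more than $\lambda$ nodes, substitute it for a thin zone. This is an improvement.
- Otherwise, if every neighbor of every free component is the root of a marked zone, choose arbitrary roots in the unmarked zones. Conditions (S1)–(S3) hold, and we stop.

If neither test applies, some free component $Q$ with $|Q|\le\lambda$ is adjacent to a node $v$ of a zone $T$, where $v$ is not the root of a marked zone.

**Case 1: $T$ is thin.** Replacing $T$ by $T\cup Q$ gives an improvement.

**Case 2: $T$ is thick and unmarked.** If $|T\cup Q|\le3\lambda$, replace $T$ by $T\cup Q$. Otherwise apply Lemma 10 to $T\cup Q$. In outcome (i), the two sets replace $T$ and a thin zone, which gives an improvement. In outcome (ii), replace $T$ by $T\cup Q$ and mark it with root $r$. Take the components of $(T\cup Q)\setminus\{r\}$ as its branches, and prune it.

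**Case 3: $T$ is marked.** Let $P$ be the branch containing $v$. If $|P\cup Q|>\lambda$, then $P\cup Q$ and $T\setminus P$ are disjoint and connected, and both have more than $\lambda$ nodes. They replace $T$ and a thin zone, which gives an improvement. Otherwise add $Q$ to $T$, replace branch $P$ by $P\cup Q$, and prune.

It remains to bound the length of a round. Let $\nu\in[0,V]$ be the number of free components plus the number of branches. Removing a branch from its zone does not increase $\nu$, since it adds at most one free component. A step that neither ends the round nor marks a zone absorbs a free component and creates no additional branch, so it decreases $\nu$. At most $m$ steps mark a zone. Hence a round has at most $(m+1)(V+1)$ steps, each taking polynomial time. ∎

### A.2 | Proof of Theorem 6

A family $\mathcal X$ of sets *shatters* a set $I'$ if every subset of $I'$ has the form $X\cap I'$ with $X\in\mathcal X$. The VC dimension of $\mathcal X$ is the largest size of a shattered set. We use the following standard bound.

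**Fact 11** *There is an absolute constant $C_0$ with the following property. Let $\eta_1,\dots,\eta_n$ be independent random variables with mean zero and $|\eta_j|\le b$. Let $\mathcal X$ be a family of subsets of $\{1,\dots,n\}$ that contains $\emptyset$ and has VC dimension at most $d$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\max_{X\in\mathcal X}\Big|\sum_{j\in X}\eta_j\Big|\le C_0\,b\sqrt{n(d+t)}.$$

This is Dudley's tail inequality [13, Theorem 8.1.6] for the metric $b\sqrt{|X\triangle X'|}$, in which the sums have sub-Gaussian increments by Hoeffding's inequality. The diameter is at most $b\sqrt n$. By [13, Theorem 8.3.18], the covering number at radius $\varepsilon b\sqrt n$ is at most $(2/\varepsilon)^{O(d)}$.

Since $K\le N\le V$, we have $m\le N\le V$. So PSA is well defined, runs in polynomial time, and uses at most $N$ controllers. Put
$$\delta=\sqrt{(K+t)/N},\qquad C_1=9C_0,\qquad C=C_1+10.$$
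We may assume $C\delta<1$, as the claim is trivial otherwise. Then $K\le N/4$, and so $2K\le m\le2\sqrt{KN}\le2\delta N$. By (2a), every $a\in\mathcal A[K]$ satisfies
$$K\lambda\le\frac{2K}{m}U(a)\le2\delta\,U(a).\tag{6}$$

Define
$$\Psi(J,a)=W(a)+w(J\cap X(a)),$$
$$\mu(a)=W(a)+\sum_{j\in X(a)}p_jw_j,$$
$$\Gamma(a)=W(a)+MB+\sum_{j\in X(a)}(w_j-B)^+.$$
Lemma 5 gives
$$\mu(a)\ge\rho\,\Gamma(a)\qquad\text{and}\qquad\mu(a)\ge\sum_jp_jw_j\ge NB.\tag{7}$$

**The sample is accurate for all attacks.** Let $\mathcal X=\{X(a)\cap I:a\in\mathcal A[K]\}$. Since $\mathcal G$ is connected, the empty attack cuts off no pocket, so $\emptyset\in\mathcal X$.

Suppose $\mathcal X$ shatters $I'$. Then a single attack cuts off all pockets indexed by $I'$, so $D=\bigcup_{j\in I'}\Delta(Q_j)$ has at most $K$ nodes. The set $X(a)\cap I'$ depends only on $a\cap D$, whence $2^{|I'|}\le2^K$. Thus $\mathcal X$ has VC dimension at most $K$.

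For $j\in I$, let $\eta_j=w_j(\mathbf 1[j\in J]-p_j)$. Then $|\eta_j|\le4B$ and
$$\Psi(J,a)-\mu(a)=\sum_{j\in X(a)\cap I}\eta_j.$$
By Fact 11, with probability at least $1-2e^{-t}$ all these sums have absolute value at most $4C_0B\sqrt{5N(K+t)}\le C_1\delta NB$. (If $I=\emptyset$, they vanish.) In that event (7) yields
$$\Psi(J,a)\ge(1-C_1\delta)\rho\,\Gamma(a)\qquad\text{for all }a\in\mathcal A[K].\tag{8}$$

**Step 3 loses little.** By Hoeffding's inequality and $|I|\le5N$, with probability at least $1-e^{-t}$,
$$|J|\le N+\sqrt{5Nt/2}\le(1+2\delta)N.$$
Since $N-m\ge(1-2\delta)N$, Step 3 then discards at most a fraction $4\delta$ of the sampled pockets. It discards the smallest ones, so $w(J\setminus J')\le4\delta\,w(J)$. Every sampled pocket is counted in $\Psi(J,a)$, whether or not it is cut off, so $w(J)\le\Psi(J,a)$. Therefore
$$\Psi(J',a)\ge(1-4\delta)\Psi(J,a)\qquad\text{for all }a\in\mathcal A[K].\tag{9}$$

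**Comparison with hindsight.** With probability at least $1-3e^{-t}$, both (8) and (9) hold. Together with (2c) and (6), they give
$$V(s,a)\ge(1-2\delta)U(a)+\Psi(J',a)\ge\big(1-(C_1+4)\delta\big)\,\rho\,\big(U(a)+\Gamma(a)\big).$$
On the other hand, (2d) and (6) give $V_M(a)\le(1+6\delta)(U(a)+\Gamma(a))$. Hence $V(s,a)\ge(\rho-C\delta)V_M(a)$ for all $a\in\mathcal A[K]$. ∎

### A.3 | Proof of Theorem 9

Write $\tau(q)$ for any bound of the form $2^{q^{3/4}\operatorname{polylog}q}$. A polynomial in such a bound has the same form. We start from the following unconditional reduction.

**Fact 12** *For each fixed $\theta>0$, a 3SAT formula with at most $q$ clauses can be transformed in time $\tau(q)$ into a graph $F$ and an integer $k$ with $3\le k\le|V(F)|$. If the formula is satisfiable, then $F$ has a $k$-clique. Otherwise, every $k$ vertices of $F$ span at most $\theta\binom k2$ edges.*

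This is Manurangsi's reduction [9, Theorem 7], applied to the output of Dinur's PCP theorem [3] as stated in [9, Theorem 6]. If that output has $n'$ variables, take $\ell=\lceil c\,(n')^{3/4}\rceil$ in [9], with a large constant $c$ depending on $\theta$. Outputs with a bounded number of variables are decided directly.

**Set systems.** A *system* consists of a finite set $H$, an element $z\in H$, a list $D_1,\dots,D_n$ of subsets of $H$ that all contain $z$, and an integer $1\le K_0\le|H|$. For a fixed rational $\varepsilon\in(0,1/4)$, the system is called

- *weak* if some $K_0$-subset of $H$ contains at least $(1-\varepsilon)n$ of the sets $D_i$;
- *strong* if every subset of $H$ with at most $K_0+1$ elements contains at most $\varepsilon n$ of them.

The next lemma amplifies, by hashing, the familiar connection between dense subgraphs and small unions (see [2]).

**Lemma 13** *In time $\tau(q)$, a formula with at most $q$ clauses can be transformed into a system that is weak if the formula is satisfiable and strong otherwise.*

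**Proof:** Apply Fact 12 with $\theta=\varepsilon^4/16$. If $F$ has fewer than $\binom k2$ edges, the formula is unsatisfiable, and we output the strong system with $|H|=3$, $n=1$, $D_1=H$ and $K_0=1$. Otherwise let
$$H=E(F)\cup\{z\},\qquad K_0=|E(F)|-\binom k2+1.$$

Let $P$ be the least prime with $P\ge|V(F)|/\varepsilon$, and regard the vertices of $F$ as distinct residues modulo $P$. Put $b=\lfloor\varepsilon P/k\rfloor$, so that $\varepsilon/(2k)\le b/P\le\varepsilon/k$. A pair $(x,y)$ of residues *selects* the vertices $v$ with $(xv+y)\bmod P<b$. For a uniformly random pair, vertices are selected pairwise independently, each with probability $b/P$.

For each pair, put on the list the set consisting of $z$ and all edges with a selected end. A set $a\subseteq H$ with $z\in a$ contains this set exactly when no end of an edge in $E(F)\setminus a$ is selected.

If $F$ has a $k$-clique, let $a$ be $H$ without the edges of that clique. Then $|a|=K_0$, and some clique vertex is selected with probability at most $\varepsilon$. So the system is weak.

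Now let the formula be unsatisfiable, and let $|a|\le K_0+1$. We may assume $z\in a$, as otherwise $a$ contains no listed set. Then $a$ omits at least $\binom k2-1\ge\frac12\binom k2$ edges. Let $u$ be the number of their ends. Since $\theta<1/2$, we have $u>k$. Averaging over $k$-subsets of these ends gives $\frac12\binom k2\le\theta\binom u2$, so
$$u\ge\frac{k}{2\sqrt\theta}=\frac{2k}{\varepsilon^2}.$$
The number of selected ends has mean $ub/P\ge1/\varepsilon$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $\varepsilon$. So the system is strong. ∎

Three operations preserve both weakness and strength: repeating the whole list, adding unused elements to $H$, and adding a new element to $H$ and to every $D_i$ while increasing $K_0$ by one.

As in the reductions of [6], we turn a system into a split network. The elements of $H$ form a clique of *hubs*, and for each $i$ there is a *client* adjacent to exactly the hubs in $D_i$. Below, $h$ is the total number of hubs, and $\varepsilon$ is sufficiently small in terms of $\gamma$.

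**Task 1.** Take two formulas and construct their systems on disjoint ground sets. Using the operations above, give them a common budget $K=K_0$ and a common list length $n\ge\max\{h/\varepsilon,h^{1/\gamma}\}$. Join the hubs of both systems into one clique, and put $M=n+h$. The result is a split network with $K\le h\le M^\gamma$.

Suppose exactly one of the formulas is satisfiable. Placing controllers on all hubs and on all clients of the weak system shows that
$$Y[K,M]\ge2n-\varepsilon n-K\ge(2-2\varepsilon)n.$$
Now consider a placement with at most $M/2$ controllers on the clients of the weak system. Attacking the $K$ hubs that witness weakness leaves at most
$$h+n+\varepsilon n+M/2\le(3/2+3\varepsilon)n$$
surviving nodes. This is less than $(3/4+\gamma)(2-2\varepsilon)n$. A successful run of the algorithm must therefore put more than half of the controllers on the clients of the weak system, and so it identifies the satisfiable formula.

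We finish with Selman's self-reduction [11]. Given a formula, set its first variable to each of the two truth values. Apply the above test to the resulting pair $O(\log q)$ times, and continue with the formula named by the majority, or with either one if there is no majority. At the end, check the assignment obtained.

If both formulas of a pair are satisfiable, either choice preserves satisfiability. If exactly one is, it is chosen with probability at least $1-1/(9q)$. There are at most $3q$ variables, so a satisfying assignment, if one exists, is found with probability at least $2/3$ in time $\tau(q)$.

**Task 2.** Take the system of one formula, and put $K=K_0+1$ and $M=K+1$. Pad the system so that $h\ge M$ and $n\ge h/\varepsilon$. Add to its network a clique $\Omega$ of $\omega=\lceil\sqrt\varepsilon\,n\rceil$ new nodes, each adjacent to $z$. Note that $M\le\varepsilon n\le\omega/2$ and $\omega\le2\sqrt\varepsilon\,n$.

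If the system is strong, placing the controllers on $M$ hubs shows that $Y[K,M]\ge(1-2\varepsilon)n$. A placement with at least two controllers in $\Omega$ has at most $K-1$ elsewhere. Attacking those and $z$ leaves at most $\omega<\gamma(1-2\varepsilon)n$ surviving nodes.

If the system is weak, placing all controllers in $\Omega$ shows that $Y[K,M]\ge\omega-K\ge\omega/2$. Against a placement with at most one controller in $\Omega$, attack that controller, if there is one, and the $K_0$ hubs that witness weakness. These hubs include $z$, so at most $h+\varepsilon n+M\le3\varepsilon n<\gamma\omega/2$ nodes survive.

Thus a successful run puts at least two controllers in $\Omega$ if and only if the formula is satisfiable.

**Task 3.** Take the system of one formula, put $K=K_0$ and $M=\lceil h^{1/\gamma}\rceil$, and repeat the list until $n\ge M/\varepsilon$. Then $K\le h\le M^\gamma$.

If the system is weak, then $Z[K,M]\le h+\varepsilon n+M\le3\varepsilon n$. If it is strong, placing controllers on all hubs gives $Y[K,M]\ge(1-2\varepsilon)n$. Since $3\varepsilon/\gamma<\gamma(1-2\varepsilon)$, the output of a successful run distinguishes the two cases. ∎
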